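\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A short proof of the $\frac{13}{9}$-approximation for stretched coupled-tasks on $2$-stage bipartite graphs, with ratio $\frac43$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the makespan of stretched coupled-tasks on one processor under a compatibility graph. Darties, Giroudeau, K\"onig and Simonin obtained a $\frac{13}{9}$-approximation for $2$-stage bipartite graphs by merging approximate solutions of two multiple knapsack problems. We give a short, self-contained proof of their theorem in which no packing problem is solved. The algorithm runs in linear time and has ratio $\frac43$ on every triangle-free compatibility graph, hence on $k$-stage bipartite graphs for all $k$.
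\end{abstract}

\section{Introduction and model}

A radar uses its processor twice for each measurement, once to send a pulse and once, after a fixed delay, to receive the echo. Shapiro \cite{Shapiro} modelled such an operation as a \emph{coupled-task}: two sub-tasks separated by an idle period of prescribed length. Other measurements may proceed during that period, provided that they do not interfere with the first. A \emph{compatibility graph} records which pairs of tasks may overlap in this way \cite{SDGK}. For the problem without such a graph, see the classification of Orman and Potts \cite{OP} and the survey \cite{KSC}.

A coupled-task $t$ is \emph{stretched} if its two sub-tasks and its idle period all have the same length $\alpha(t)>0$, its \emph{stretch factor}. An instance of $1|\alpha(t_i),G|C_{max}$ consists of a set $\mathcal T$ of such tasks and a graph $G=(\mathcal T,E)$. A schedule gives each task a starting time $s(t)\ge0$, and thus a \emph{window}
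\[
I(t)=[\,s(t),\ s(t)+3\alpha(t)\,).
\]
The first and last thirds of the window are the sub-tasks $a_t$ and $b_t$, and the middle third is the idle period. The schedule is feasible if all sub-tasks are pairwise disjoint and any two tasks whose windows meet are adjacent in $G$. Its length is the time at which the last window ends. We write $\OPT$ for the minimum length of a feasible schedule.

Darties, Giroudeau, K\"onig and Simonin \cite{DGKS} studied this problem on bipartite topologies. A graph is \emph{$k$-stage bipartite} if its vertices are partitioned into layers $V_0,\dots,V_k$ and every edge joins two consecutive layers. (In \cite{DGKS} edges are also oriented towards the larger stretch factor; we need no assumption on the orientation.) They showed that the problem is $\mathcal{NP}$-hard and $\frac76$-approximable for $k=1$. Their final theorem, which is the subject of this note, states that it is $\frac{13}{9}$-approximable for $k=2$ \cite[Theorem~9]{DGKS}.

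Their proof is the only one we know of. It applies to each stage the $\frac12$-approximation of Dawande et al.\ \cite{DKKSR} for multiple knapsack with assignment restrictions. It then resolves the conflicts between the two packings and bounds the loss from each of these three steps. The aim was to improve on the ratio $\frac32$, which is achieved on any graph by running the tasks one after another (\cite{SGK}; see \cite[Section~4]{DGKS}).

\subsection{Contribution}

We prove the $\frac{13}{9}$ theorem with the better ratio $\frac43$, assuming only that $G$ has no triangle.

The idea is easiest to see when adjacent tasks have different stretch factors, so that a task can overlap a larger one only by lying in its idle period. These are the overlaps considered in the proof in \cite{DGKS}. In an optimal schedule, the outermost windows are disjoint and have total length at most $\OPT$. All other windows lie in their middle thirds, and are disjoint because $G$ has no triangle. The sum of all window lengths is therefore at most $\frac43\OPT$. So the sequential schedule already beats $\frac{13}{9}$.

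To allow adjacent tasks with equal stretch factors as well, we first pair them greedily. Table~\ref{tab} lists the resulting bounds. The sharper bounds of \cite{DGKS} for $1$-stage graphs are neither used nor superseded.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|l|}
\hline
\textbf{Topology} & \textbf{Earlier ratio} & \textbf{Ratio proved here}\\
\hline
$2$-stage bipartite & $13/9$ \cite{DGKS} & $4/3$ (Theorem~\ref{main})\\
Triangle-free & $3/2$ \cite{SGK} & $4/3$ (Theorem~\ref{main})\\
Clique number at most $h$ & $3/2$ \cite{SGK} & $\frac32(1-3^{-h})$ (Theorem~\ref{clique})\\
\hline
\end{tabular}
\caption{Approximation ratios for stretched coupled-tasks.}
\label{tab}
\end{table}

The ingredients of the algorithm are known. The sequential schedule comes from \cite{SGK}, and maximum matchings are used to pair coupled-tasks in \cite{SDGK,GKDS}. We need only a maximal matching, which touches every edge, as in the classical $2$-approximation for vertex cover. Our contribution is the analysis.

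\subsection{Prerequisites}

We use one elementary fact about overlapping windows. It is observed in \cite[Remark~1]{DGKS}, and we include a proof.

\begin{lem}\label{overlap}
Let $x$ and $y$ be distinct tasks whose windows meet in a feasible schedule.
\begin{enumerate}
\item If $\alpha(x)<\alpha(y)$, then $I(x)$ lies in the idle period of $y$.
\item If $\alpha(x)=\alpha(y)$, then $x$ and $y$ are \emph{interleaved}: each fills the idle period of the other with a sub-task, and together they occupy an interval of length $4\alpha(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) A sub-task of $y$ avoids $a_x$ and $b_x$ and is too long to fit between them, so it misses $I(x)$. The interval $I(x)$ thus meets $I(y)$ but neither $a_y$ nor $b_y$, and must lie between them.

(2) Say that $x$ starts first. Then $a_y$ starts within $I(x)$, has length $\alpha(x)$, and avoids $a_x$ and $b_x$. It is therefore the idle period of $x$, and the sub-tasks run consecutively in the order $a_x,a_y,b_x,b_y$.
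\end{proof}

\section{A linear-time approximation algorithm}

Call an edge $xy$ of $G$ \emph{balanced} if $\alpha(x)=\alpha(y)$. Algorithm $\mathcal A$ has two steps.
\begin{enumerate}
\item Greedily choose an inclusion-maximal matching $M$ among the balanced edges.
\item Interleave the two tasks of each edge of $M$. Run these pairs and the unmatched tasks one after another, in any order.
\end{enumerate}
This takes $O(|\mathcal T|+|E|)$ operations and gives a feasible schedule. Put
\[
c(t)=\begin{cases}
2\alpha(t)&\text{if $t$ is matched by $M$,}\\
3\alpha(t)&\text{otherwise,}
\end{cases}
\qquad\qquad c(U)=\sum_{t\in U}c(t).
\]
The schedule has length $c(\mathcal T)$, and $c(t)$ never exceeds the length of the window of $t$.

\subsection{$2$-stage bipartite and triangle-free graphs}

\begin{thm}\label{main}
If $G$ is triangle-free, then $\mathcal A$ returns a schedule of length at most $\frac43\OPT$. In particular, the problem $1|\alpha(t_i),G=2\text{-stage bipartite}|C_{max}$ is approximable within $\frac43<\frac{13}{9}$.
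\end{thm}

\begin{proof}
Fix an optimal schedule. Join two tasks when their windows meet, and call the connected components \emph{blocks}. Let $\ell(B)$ be the length of the union of the windows of a block $B$. These unions are disjoint, so $\sum_B\ell(B)\le\OPT$. It suffices to show that $c(B)\le\frac43\ell(B)$ for each block $B$.

Let $y$ be a task of $B$ with the largest stretch factor, and put $p=\alpha(y)$.
\begin{enumerate}
\item \emph{Suppose that $y$ is interleaved with some $x\in B$.} By Lemma~\ref{overlap}, a third task of $B$ whose window met $I(x)$ or $I(y)$ would have a sub-task in the idle period of $x$ or of $y$. Both periods are full, so $B=\{x,y\}$ and $\ell(B)=4p$. Since $xy$ is a balanced edge and $M$ is maximal, at least one of $x,y$ is matched. Hence
\[
c(B)\le 2p+3p=\tfrac54\,\ell(B).
\]

\item \emph{Suppose that it is not.} By Lemma~\ref{overlap}, every other window of $B$ that meets $I(y)$ lies in the idle period of $y$. A window meeting one of these meets $I(y)$ too, so by connectedness all windows of $B\setminus\{y\}$ lie in that period. Thus $\ell(B)=3p$. No two of these windows meet, since their tasks would form a triangle with $y$. Their total length is therefore at most $p$, and
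\[
c(B)\le 3p+p=\tfrac43\,\ell(B).
\]
\end{enumerate}
Finally, every edge of a $k$-stage bipartite graph joins an even layer to an odd one, so such a graph is triangle-free.
\end{proof}

\subsection{Graphs with bounded clique number}

The proof of the $\frac{13}{9}$ theorem is now complete. The same argument gives the exact ratio of $\mathcal A$ for every clique number. Let $r_1=1$ and $r_h=1+r_{h-1}/3$, so that $r_h=\frac32(1-3^{-h})$. In particular $r_2=\frac43$ and $r_3=\frac{13}{9}$.

\begin{thm}\label{clique}
For every $h\ge1$, the worst-case ratio of $\mathcal A$ on compatibility graphs with clique number at most $h$ is exactly $r_h$.
\end{thm}

\begin{proof}
Fix $M$ and an optimal schedule. We show by induction on $h$ that $c(U)\le r_hL$ whenever $U\subseteq\mathcal T$ induces a graph with clique number at most $h$ and the windows of $U$ lie in an interval of length $L$. Taking $U=\mathcal T$ and $L=\OPT$ then gives the upper bound.

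For $h=1$ the windows of $U$ are disjoint, so $c(U)\le L$. For $h\ge2$, form blocks using only the tasks of $U$, and consider the two cases of the previous proof. In the first, $c(B)\le\frac54\ell(B)\le r_h\ell(B)$. In the second, the windows of $B\setminus\{y\}$ lie in the idle period of $y$, of length $p$. All these tasks are adjacent to $y$, so they induce a graph with clique number at most $h-1$. By induction,
\[
c(B)\le 3p+r_{h-1}\,p=r_h\,\ell(B).
\]
Summing over the blocks gives $c(U)\le r_hL$.

For the lower bound, take $h$ pairwise compatible tasks with stretch factors $1,3,\dots,3^{h-1}$. Placing each in the idle period of the next gives length $3^h$, whereas $\mathcal A$ gives $3+9+\dots+3^h=r_h3^h$.
\end{proof}

\begin{remark}
In a $2$-stage graph, neither our model nor the proof in \cite{DGKS} allows a task $x\in V_0$ to lie inside a task $y\in V_1$ that itself lies inside a task $z\in V_2$, because $x$ and $z$ are incompatible. The ratio $\frac{13}{9}$ holds even if such nesting is allowed. Indeed, add all edges $xz$ with $x\in V_0$, $z\in V_2$ and $\alpha(x)\ne\alpha(z)$. This creates no balanced edge, so $\mathcal A$ is unaffected. The new graph is $3$-partite, and Theorem~\ref{clique} applies with $h=3$.
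\end{remark}

\section{Conclusion}

On a triangle-free compatibility graph, ignoring every opportunity to pack a stretched coupled-task into a larger one costs at most a factor $\frac43$. This proves the $\frac{13}{9}$ theorem of \cite{DGKS} and extends it to $k$-stage bipartite graphs, a direction proposed in the conclusion of that paper. The ratio $\frac43$ is exact for our algorithm, but we do not claim that it is the best possible in polynomial time. It would be interesting to know whether the ratio $\frac76$ for one stage can be reached for two.

\end{document}
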